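# A Sharp Staleness Threshold for Natural Policy Gradient: Monotone Convergence and Persistent Oscillation

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact evaluation, natural policy gradient (NPG) converges globally for every constant stepsize. Asynchronous training instead updates the current policy with advantages of an older one. We determine how much of the guarantee survives in finite discounted Markov decision processes (MDPs). With values normalized to $[0,1]$ and delays at most $\tau$, the critical stepsize is of order $1/\tau$, uniformly over long horizons and over state and action spaces. If $\eta(\tau+1)\le 1/20$, no stale update decreases the value of any state, and the last iterate attains the synchronous $O(1/T)$ bound. Conversely, for discount $\gamma\ge0.9$ and $\eta\tau$ above a universal constant, an MDP with 22 states makes NPG oscillate forever from the uniform policy. One step of delay is enough. The best constant stepsize therefore has worst-case iteration complexity $\Theta(\tau\log|\mathcal A|/((1-\gamma)\varepsilon))$. We also show that NPG converges for all constant stepsizes and all bounded delays if and only if $\gamma\le1/2$.

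## 1 Introduction

*Natural policy gradient* (Kakade, 2001) is the basic model of KL-proximal policy optimization. For tabular softmax policies, it multiplies each action probability by the exponential of a scaled advantage. With exact advantages, every constant stepsize gives monotone improvement and an $O(1/T)$ optimality gap, independent of the number of states (Agarwal et al., 2021).

Large training systems overlap rollout generation with optimization (Mnih et al., 2016; Noukhovitch et al., 2025; Fu et al., 2025). The available advantages then describe a policy that the learner has already left. When the proximal term is centered at the current policy, as in decoupled objectives (Hilton et al., 2022), the idealized update is NPG with a *stale* action-value function. Reweighting the sampled action does not remove this staleness, because the rest of the trajectory still follows the old policy.

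**Existing Gap.** Delayed online learning gives an average optimality gap of order $\sqrt{\tau/T}$, with a stepsize that shrinks with $T$ (Even-Dar et al., 2009; Lancewicki et al., 2022). Analyses of asynchronous gradient methods give sufficient stepsize conditions involving smoothness and other problem constants (Shen et al., 2023; Su et al., 2026). To our knowledge, neither line decides *whether stale NPG needs any stepsize restriction*, or whether it retains monotonicity and the fast rate. The usual intuition from delayed gradient descent is inconclusive, since synchronous NPG has no stability limit for a delay to reduce.

**Technical Challenges.** *First*, a stale update can favor a currently inferior action, however small its stepsize. Monotonicity must come from improvements at later states. *Second*, successive updates are measured under different occupancy distributions. Comparing these distributions through density ratios loses control at rarely visited states. *Third*, discounting damps value fluctuations. A counterexample must restore their amplitude indefinitely, and its oscillation must be reachable from the standard initialization.

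**Contributions and Results.** We prove matching positive and negative results for the unmodified update.

**1. Monotone convergence under staleness.** Theorem 1 requires only that the stepsizes inside each delay window sum to at most $1/20$. It gives statewise monotonicity and the synchronous last-iterate rate. The proof shows that a stale advantage has small *relative* error in the Fisher norm.

**2. Non-convergence and optimal complexity.** Theorem 3 constructs persistent oscillations for every positive constant delay. Corollary 4 combines the two theorems to identify the critical stepsize and the optimal constant-step iteration complexity, up to universal constants.

**3. The exact discount threshold.** Proposition 5 shows that convergence without any restriction on the stepsize or the delay bound holds precisely for $\gamma\le1/2$.

**Scope and limitations.** We study tabular policies and exact evaluation of stale snapshots, so that delay is the only source of error. Each snapshot is shared by all states. The lower bounds concern constant stepsizes and MDPs tuned to the stepsize; we do not claim that the oscillations are attracting. The $1/\tau$ threshold is sharp over delay sequences bounded by $\tau$. For delays identically equal to $\tau$, we prove failure at large stepsizes but do not determine how the threshold scales.

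## 2 Preliminaries and Problem Formulation

### 2.1 Discounted Tabular Setting

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $r\in[0,1]$ and $\gamma\in(0,1)$. We use normalized values
$$
V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{k\ge0}\gamma^k r(s_k,a_k),
\qquad
Q^\pi=(1-\gamma)r+\gamma PV^\pi ,
$$
which lie in $[0,1]$. Here $(PV)(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. Let $\pi^\star$ be an optimal policy, with values $V^\star$ and $Q^\star$.

Write $\langle\pi,f\rangle(s)=\sum_a\pi(a\mid s)f(s,a)$. Let $P^\pi$ be the state transition matrix of $\pi$, and put $R^\pi=(I-\gamma P^\pi)^{-1}$. This matrix has nonnegative entries and row sums $1/(1-\gamma)$. Inequalities between functions are pointwise. The performance difference identity (Kakade and Langford, 2002) is
$$
V^\pi-V^{\pi'}=R^\pi\langle\pi-\pi',Q^{\pi'}\rangle. \tag{1}
$$

### 2.2 NPG with Stale Evaluation

Let $\pi_0$ be uniform, and abbreviate $V_t=V^{\pi_t}$ and $Q_t=Q^{\pi_t}$. Given stepsizes $\eta_t\ge0$ and integer delays $0\le\tau_t\le t$, the update is
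$$
\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp\big(\eta_t\widehat Q_t(s,a)\big),
\qquad \widehat Q_t=Q_{t-\tau_t}. \tag{2}
$$
Subtracting a state baseline from $\widehat Q_t$ does not change the update. A stepsize $\eta$ corresponds to the coefficient $(1-\gamma)\eta$ on unnormalized values.

**Delay schedules.** *Constant delay $\tau$* means $\tau_t=\min\{t,\tau\}$. A *double-buffered pipeline* makes $K$ updates per epoch, all using the policy from the start of the preceding epoch. Its first epoch uses $\pi_0$, and its delays are at most $2K-1$.

**Synchronous benchmark.** Without delay, every constant $\eta>0$ satisfies (Agarwal et al., 2021)
$$
\|V^\star-V_T\|_\infty\le\frac{\log|\mathcal A|+\eta}{(1-\gamma)\eta T}. \tag{3}
$$

### 2.3 Objective of the Analysis and Assumptions

We ask when a bound of the form (3) holds with delays. The relevant quantity is the total stepsize in a delay window,
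$$
\lambda_t:=\sum_{j=t-\tau_t}^{t}\eta_j .
$$
We make no coverage, mixing, or action-gap assumption. Delays may depend on the iterates, and a snapshot may be used repeatedly or never.

## 3 Main Results

We first give the convergence guarantee and then show that its condition has the correct order. The appendices contain the proofs.

### 3.1 Convergence of Stale NPG

**Theorem 1 (Monotone last-iterate convergence).** *Suppose $\lambda_t\le1/20$ whenever $\eta_t>0$. Then $V_{t+1}\ge V_t$ for every $t$, and*
$$
\|V^\star-V_T\|_\infty\le\frac{\log|\mathcal A|+1/10}{(1-\gamma)\sum_{t<T}\eta_t}. \tag{4}
$$
*Both conclusions also hold if $\widehat Q_t$ is any convex combination of $Q_{t-\tau_t},\dots,Q_t$.*

**Corollary 2 (Maximum and average delay).** *If $\tau_t\le\tau$, the stepsize $\eta=1/(20(\tau+1))$ gives*
$$
\|V^\star-V_T\|_\infty\le\frac{20(\tau+1)(\log|\mathcal A|+1/10)}{(1-\gamma)T}.
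$$
*If only $T^{-1}\sum_{t<T}\tau_t\le\bar\tau$ is known, take $\eta_t=\mathbf 1\{\tau_t\le2\bar\tau\}/(20(2\bar\tau+1))$. The same bound then holds with $2(2\bar\tau+1)$ in place of $\tau+1$.*

**Reading the guarantee: relative error.** At a fixed admissible stepsize, (4) has neither a delay penalty nor an error floor. If earlier updates improved the policy, the distance traveled by its trajectory law is controlled by the value gained. That gain is in turn controlled by the distance times the size of the advantage. Together, these relations bound the staleness error by $6\lambda_t$ times the current advantage, in the Fisher norm associated with any starting state. The next update therefore improves the policy as well.

### 3.2 Non-Convergence and the Critical Stepsize

**Theorem 3 (Persistent oscillation).** *Fix an integer $\tau\ge1$ and a number $\gamma_0$ with*
$$
\frac{\tau+1}{2\tau+1}<\gamma_0<1 .
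$$
*There are $C,c>0$, depending only on $(\tau,\gamma_0)$, with the following property. For every $\gamma\in[\gamma_0,1)$ and $\eta\ge C$, there is a finite MDP with a state $s$ at which NPG with constant delay $\tau$ and stepsize $\eta$ satisfies*
$$
V^\star(s)-V_t(s)\ge c\qquad\text{for all }t>\tau .
$$
*The policies approach a nonconstant periodic orbit. The size of the MDP depends only on $(\tau,\gamma_0)$. For $\tau=1$ and $\gamma_0=0.9$, it has 22 states and 8 actions.*

Fix $\gamma$, $\tau$, and $A$. Let $T_\varepsilon(\eta)$ be the least $T$ such that $\|V^\star-V_t\|_\infty\le\varepsilon$ for all $t\ge T$, on every MDP with at most $A$ actions and every delay sequence bounded by $\tau$. Set $T_\varepsilon(\eta)=\infty$ if no such $T$ exists.

**Corollary 4 (Sharp threshold and iteration complexity).** *There are universal constants $C_0,\varepsilon_0>0$ such that, for all $\gamma\in[0.9,1)$, $\tau\ge1$, $A\ge8$, and $0<\varepsilon\le\varepsilon_0$,*
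$$
T_\varepsilon(\eta)<\infty\ \text{ if }\ 0<\eta\le\frac1{20(\tau+1)},
\qquad
T_\varepsilon(\eta)=\infty\ \text{ if }\ \eta\ge\frac{C_0}{\tau}.
$$
*In the second case, convergence fails on a single MDP under a double-buffered pipeline. Moreover, with universal implied constants,*
$$
\inf_{\eta>0}T_\varepsilon(\eta)=\Theta\!\left(\frac{\tau\log A}{(1-\gamma)\varepsilon}\right).
$$

**Practical implications and tuning guidance.** Within this model, the quantity to limit is the stepsize accumulated since evaluation. Once values are normalized, a longer horizon calls for no further reduction.

The results also separate reuse from overlap. Making $K$ updates with a snapshot from the start of the *same* epoch is synchronous NPG with stepsize $K\eta$, which always converges. Using the *preceding* epoch's snapshot can fail once $K\eta$ exceeds a constant.

**Connection to asynchronous dynamic programming.** Asynchronous value iteration tolerates arbitrary bounded delays at every discount factor (Bertsekas, 1982). NPG has this property only under strong discounting.

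**Proposition 5 (Exact discount threshold).** *If $\gamma\le1/2$, then $V_t\to V^\star$ for every finite MDP, every constant $\eta>0$, and every delay sequence with $t-\tau_t\to\infty$. For each $\gamma>1/2$, convergence fails for some finite MDP, constant stepsize, and constant delay.*

**Takeaway.** At long horizons, a single step of delay removes the unconditional stability of NPG. Below a stepsize of order $1/\tau$, monotonicity and the synchronous rate are both retained.

## 4 Related Work

**Synchronous NPG.** Agarwal et al. (2021) prove (3), building on the expert-based analysis of Even-Dar et al. (2009). Xiao (2022) and Nanda and Chen (2026) obtain geometric rates with increasing stepsizes. The last step of our convergence proof adapts the standard KL telescoping argument. The new ingredient is monotonicity under delay.

**Delayed learning and asynchronous optimization.** Weinberger and Ordentlich (2002) handle delay by interleaving independent learners. Applied to NPG, this gives an $O(\tau/T)$ bound, but it changes the algorithm: each learner receives only a $1/(\tau+1)$ fraction of the updates. Regret bounds for adversarial MDPs with delay allow changing rewards and have square-root rates (Lancewicki et al., 2022; Kulkarni et al., 2026). Shen et al. (2023) and Su et al. (2026) analyze sampled actor–critic updates, which our exact-evaluation model does not cover.

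Conditions on windowed stepsize sums appear in Wu et al. (2022), and discarding very stale updates appears in Koloskova et al. (2022). Williams and Baird (1993) show that asynchronous policy iteration can cycle. Their example uses incomplete evaluation and unsynchronized state updates. In ours, evaluation is exact and all states are updated together.

**Proof techniques.** We use the total-variance argument for MDPs (Sobel, 1982; Azar et al., 2013). Foster et al. (2024) use trajectory-level Hellinger distance to obtain horizon-free imitation learning bounds. Upper bounds on joint Hellinger distance by conditional distances go back to Jayram (2009); Lemma A.2 gives the two-sided local comparison needed here. Our periodic construction resembles the self-generating payoff sets of Abreu et al. (1990). We reach it from the uniform policy by a Lyapunov–Perron fixed-point argument.

*Table 1. Closest guarantees, each under its own assumptions.*

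| Work | Update | Stepsize condition | Conclusion |
|---|---|---|---|
| Agarwal et al. (2021) | NPG without delay | None | Monotone; last-iterate $O(1/T)$ |
| Lancewicki et al. (2022) | Delayed policy optimization, adversarial costs | Shrinks with $T$ and total delay | Square-root regret |
| Su et al. (2026) | Asynchronous PPO-Clip, learned critic | Sufficient, problem-dependent | Stationarity and critic tracking |
| This work | NPG with stale exact values | $\eta\lesssim1/\tau$, sharp up to constants | Monotone; last-iterate $O(1/T)$; matching counterexample |

## 5 Concluding Discussion

Stale NPG has a worst-case stability threshold governed by the product of its stepsize and its delay bound. Below the threshold, staleness produces a small relative error that preserves improvement at every state. Above it, the error can sustain an oscillation indefinitely. Natural next questions concern sampled advantages, function approximation, and the scaling of the threshold under constant delays.

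## Appendix Contents and Proof Guide

| Result | Ingredients | Proof location |
|---|---|---|
| Lemmas A.1 and A.2 | Bellman equations | Appendix A |
| Theorem 1 | Lemmas A.1 and A.2 | Appendix B |
| Theorem 3 | Lemmas C.1–C.3 | Appendix C |
| Corollaries 2 and 4 | Theorems 1 and 3 | Appendix D |
| Proposition 5 | Compactness and Theorem 3 | Appendix E |

## A Useful Lemmas

### A.1 A total-variance bound

For functions $f,g$ on $\mathcal S\times\mathcal A$, let $\operatorname{Cov}_\pi(f,g)(s)$ be their covariance under $a\sim\pi(\cdot\mid s)$. Define
$$
(f,g)_{\pi,s}:=\big[R^\pi\operatorname{Cov}_\pi(f,g)\big](s),
\qquad \|f\|_{\pi,s}^2:=(f,f)_{\pi,s}.
$$
This is the Fisher seminorm from the starting state $s$. It ignores state baselines. Cauchy–Schwarz, applied over actions and then over states, gives
$$
\big[R^\pi|\operatorname{Cov}_\pi(f,g)|\big](s)\le\|f\|_{\pi,s}\|g\|_{\pi,s}. \tag{5}
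$$

**Lemma A.1 (Total variance).** *If $U=R^\pi u$, then*
$$
\|\gamma PU\|_{\pi,s}^2\le2\|U\|_\infty\,[R^\pi|u|](s).
$$

*Proof.* The mean of $\gamma PU$ under $\pi$ is $U-u$. By Jensen's inequality and $\gamma^2\le\gamma$, its second moment is at most $\gamma P^\pi(U^2)$. Hence
$$
\operatorname{Var}_\pi(\gamma PU)\le-(I-\gamma P^\pi)(U^2)+2uU .
$$
Apply $R^\pi$ and drop the term $-U^2$. ∎

### A.2 Trajectory distance and local distance

Start from $s$ and follow $\pi$, stopping after each action with probability $1-\gamma$. Let $\mathbb P^\pi_s$ be the resulting law on the countable set of finite trajectories. Define the trajectory and local squared Hellinger distances
$$
h_{\pi,\pi'}(s):=1-\sum_\omega\sqrt{\mathbb P^\pi_s(\omega)\mathbb P^{\pi'}_s(\omega)},
\qquad
\ell_{\pi,\pi'}(s):=1-\sum_a\sqrt{\pi(a\mid s)\pi'(a\mid s)} .
$$
For each $s$, $\sqrt h$ satisfies the triangle inequality. The value $V^\pi(s)$ is the expected reward of the last state–action pair. Total variation distance is at most $\sqrt{2h}$, so
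$$
(V^\pi-V^{\pi'})^2\le2h_{\pi,\pi'}. \tag{6}
$$
Conditioning on the first action gives
$$
h_{\pi,\pi'}=\ell_{\pi,\pi'}+\big\langle\sqrt{\pi\pi'},\gamma Ph_{\pi,\pi'}\big\rangle. \tag{7}
$$
This is a $\gamma$-contractive linear equation with continuous coefficients. Thus $h$ is continuous in the two policies.

**Lemma A.2 (Two-sided comparison).** *If $\pi$ has full support and $\|h_{\pi,\pi'}\|_\infty\le1/30$, then*
$$
\tfrac12R^\pi\ell_{\pi,\pi'}\le h_{\pi,\pi'}\le\tfrac32R^\pi\ell_{\pi,\pi'}.
$$

*Proof.* Omit the policy subscripts on $h$ and $\ell$, and put $w=1-\sqrt{\pi'/\pi}$. Then $\langle\pi,w\rangle=\ell$ and $\langle\pi,w^2\rangle=2\ell$. Equation (7) becomes $h=R^\pi u$, where
$$
u=\ell\,(1-\gamma P^\pi h)-\operatorname{Cov}_\pi(w,\gamma Ph).
$$
Fix $s$ and set
$$
L=[R^\pi\ell](s),\qquad y=\sqrt{2L}\,\|\gamma Ph\|_{\pi,s}.
$$
Since $\|w\|_{\pi,s}^2\le2L$, inequality (5) yields
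$$
\tfrac{29}{30}L-y\le h(s)\le L+y,
\qquad [R^\pi|u|](s)\le L+y .
$$
Lemma A.1 now gives $y^2\le\frac2{15}L(L+y)$. This forces $y\le0.45L$, and both bounds follow. ∎

## B Monotone Convergence Results

*Proof of Theorem 1.* We treat convex combinations $\widehat Q_t$ throughout.

**Step 0: the induction statement.** We prove that every update satisfies
$$
V_{i+1}\ge V_i,
\qquad
h_{\pi_{i+1},\pi_i}\le\frac{\eta_i}2(V_{i+1}-V_i). \tag{8}
$$
Assume (8) for all $i<t$. The case $\eta_t=0$ is immediate, so suppose $\eta_t>0$. Put
$$
J=\{t-\tau_t,\dots,t\},\qquad \lambda=\lambda_t\le1/20,\qquad \lambda'=\lambda-\eta_t .
$$

**Step 1: movement across the delay window.** For $j\in J$, let $U_j=V_t-V_j\ge0$. The triangle inequality, (8), and Cauchy–Schwarz give
$$
h_{\pi_t,\pi_j}
\le\Big(\sum_{i=j}^{t-1}\sqrt{\tfrac{\eta_i}2(V_{i+1}-V_i)}\Big)^2
\le\frac{\lambda'}2U_j . \tag{9}
$$
By (6), $U_j^2\le\lambda'U_j$. Therefore $\|U_j\|_\infty\le\lambda$.

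**Step 2: a partial update.** For $x\in[0,\eta_t]$, define
$$
\pi^x\propto\pi_te^{x\widehat Q_t},
\qquad
\phi(x)=\max_{j\in J}\|h_{\pi^x,\pi_j}\|_\infty .
$$
In Steps 2–5, fix $x>0$ with $\phi(x)\le1/30$. Also fix a state $s$. Write $R=R^{\pi^x}$, $\|\cdot\|=\|\cdot\|_{\pi^x,s}$, and $(\cdot,\cdot)=(\cdot,\cdot)_{\pi^x,s}$.

Let $\zeta_j=1-\pi_j/\pi^x$ and $\xi=\zeta_t$. These functions have mean zero under $\pi^x$. Action values lie in $[0,1]$, so $\pi_j/\pi^x\in[e^{-\lambda},e^\lambda]$. The factorization
$$
\zeta_j=\big(1-\sqrt{\pi_j/\pi^x}\big)\big(1+\sqrt{\pi_j/\pi^x}\big)
$$
then gives $6\ell_{\pi^x,\pi_j}\le\operatorname{Var}_{\pi^x}(\zeta_j)\le9\ell_{\pi^x,\pi_j}$. By Lemma A.2,
$$
4h_{\pi^x,\pi_j}(s)\le\|\zeta_j\|^2\le18h_{\pi^x,\pi_j}(s). \tag{10}
$$

At each state, $\xi=1-Ze^{-x\widehat Q_t}$ for a normalizer $Z\in[1,e^x]$. The map $y\mapsto1-Ze^{-xy}-xy$ is $x(e^x-1)$-Lipschitz on $[0,1]$. Set $N=\max_{j\in J}\|Q_j\|$. Since $\|\widehat Q_t\|\le N$ and $e^x-1\le0.06$,
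$$
\|\xi-x\widehat Q_t\|\le0.06\,xN,
\qquad
\|\xi\|\le1.06\,xN. \tag{11}
$$

**Step 3: bound the value gained in the window.** Apply (1) to the pairs $(\pi^x,\pi_j)$ and $(\pi^x,\pi_t)$ and subtract. This gives
$$
U_j=Ru_j,
\qquad
u_j=\operatorname{Cov}_{\pi^x}(\zeta_j,Q_j)-\operatorname{Cov}_{\pi^x}(\xi,Q_t).
$$
Let $M_j=[R|u_j|](s)$. By (5),
$$
U_j(s)\le M_j\le(\|\zeta_j\|+\|\xi\|)N .
$$
The triangle inequality through $\pi_t$, together with (9) and (10), gives
$$
\|\zeta_j\|\le\sqrt{18}\Big(\tfrac12\|\xi\|+\sqrt{\lambda'M_j/2}\Big).
$$
Combining these two bounds with (11),
$$
M_j\le4xN^2+3N\sqrt{\lambda'M_j}
\le4xN^2+\tfrac12M_j+\tfrac92\lambda'N^2 .
$$
Since $x+\lambda'\le\lambda$, we obtain $M_j\le9\lambda N^2$.

**Step 4: staleness is a relative error.** We have $Q_t-Q_j=\gamma PU_j$. Lemma A.1 and Steps 1 and 3 imply
$$
\|Q_t-Q_j\|^2\le2\lambda M_j\le18\lambda^2N^2 .
$$
In particular, $N\le\|Q_t\|+\sqrt{18}\,\lambda N$, so $N\le1.3\|Q_t\|$. By convexity,
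$$
\|\widehat Q_t-Q_t\|\le6\lambda\|Q_t\|. \tag{12}
$$

**Step 5: improvement of the partial update.** From (11) and (12),
$$
\|\xi-xQ_t\|\le(0.078+0.3)\,x\|Q_t\|\le x\|Q_t\| .
$$
Squaring gives $\|\xi\|^2\le2x(\xi,Q_t)$. By (1), $(\xi,Q_t)=V^{\pi^x}(s)-V_t(s)$. Now use (10) with $j=t$. Since $s$ was arbitrary,
$$
V^{\pi^x}\ge V_t,
\qquad
h_{\pi^x,\pi_t}\le\frac x2\big(V^{\pi^x}-V_t\big). \tag{13}
$$

**Step 6: remove the condition on $\phi$.** By (9), $\phi(0)\le1/40$. Whenever $\phi(x)\le1/30$, we may append (13) to the sum in (9). This gives
$$
h_{\pi^x,\pi_j}\le\frac{\lambda'+x}2\big(V^{\pi^x}-V_j\big)\le\frac1{40}.
$$
Thus the continuous function $\phi$ takes no value in $(1/40,1/30]$. It must remain at most $1/40$ on $[0,\eta_t]$. Taking $x=\eta_t$ in (13) proves (8) for $i=t$.

**Step 7: the last-iterate rate.** At each state, the update rule gives
$$
\eta_t\langle\pi^\star-\pi_{t+1},\widehat Q_t\rangle
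=\mathrm{KL}(\pi^\star\|\pi_t)-\mathrm{KL}(\pi^\star\|\pi_{t+1})-\mathrm{KL}(\pi_{t+1}\|\pi_t).
$$
The sum over $t<T$ is at most $\log|\mathcal A|$. Monotonicity implies $Q_{t-\tau_t}\le\widehat Q_t\le Q_{t+1}$, so
$$
\langle\pi^\star-\pi_t,Q_t\rangle
\le\langle\pi^\star-\pi_{t+1},\widehat Q_t\rangle
+\sum_{j=t-\tau_t}^{t-1}\langle\pi^\star,Q_{j+1}-Q_j\rangle
+(V_{t+1}-V_t).
$$
Multiply by $\eta_t$ and sum over $t<T$. The last term contributes at most $1/20$.

For the middle term, fix $j$ and consider the indices $t<T$ with $\eta_t>0$ and $t-\tau_t\le j<t$. They all lie in the delay window of the largest one, so their stepsizes sum to at most $1/20$. The increments $Q_{j+1}-Q_j$ are nonnegative and sum to at most one. The middle term therefore also contributes at most $1/20$.

Apply $R^{\pi^\star}$ and use (1) to obtain
$$
\sum_{t<T}\eta_t(V^\star-V_t)\le\frac{\log|\mathcal A|+1/10}{1-\gamma}.
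$$
Since $V_t\le V_T$, this proves (4). ∎

## C An Explicit Oscillating Example

We first build a set of *core* states carrying an exact periodic orbit. We then add *starter* states that steer the uniform initialization toward this orbit. In this appendix, constants depend only on $(\tau,\gamma_0)$, and $o(1)$ refers to $\eta\to\infty$.

### C.1 Removing the reward normalization

A *system* has finite state and action sets, real rewards $b(s,a)$, and weights $p(s'\mid s,a)\ge0$ with $\sum_{s'}p(s'\mid s,a)\le\gamma_0$. Its values are the unique solution of
$$
Q^\pi=b+pV^\pi,\qquad V^\pi=\langle\pi,Q^\pi\rangle .
$$

**Lemma C.1 (Realization).** *Suppose $|b|\le B$, and put $\kappa=(1-\gamma_0)/(2B)$. For every $\gamma\in[\gamma_0,1)$, there is an MDP with two additional states whose action values on the original states are $\frac12+\kappa Q^\pi$ for every $\pi$.*

*Proof.* Add absorbing states of values $1$ and $0$. For each $(s,a)$, let $\bar p=\sum_{s'}p(s'\mid s,a)$ and use the reward
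$$
r=\frac12+\frac{\kappa b}{1-\bar p}\in[0,1].
$$
Move to $s'$ with probability $p(s'\mid s,a)/\gamma$. Divide the remaining probability between the two absorbing states in proportions $r$ and $1-r$. The Bellman equation becomes $Q=(1-\bar p)r+pV$, which is solved by $\frac12+\kappa Q^\pi$. ∎

Stepsize $\eta$ on the system corresponds to stepsize $\eta/\kappa$ on the MDP. It therefore suffices to construct systems with $B$ independent of $\eta$. Under constant delay $\tau$, the iteration is
$$
\pi_t=\operatorname{softmax}(\eta G_t),\qquad
G_0=0,\qquad G_{t+1}=G_t+Q_{\max\{t-\tau,0\}}. \tag{14}
$$

### C.2 A periodic core

By the assumption on $\gamma_0$, we can choose an integer $m\ge1$ such that
$$
\alpha:=\frac\tau{\tau+1},\qquad \beta:=\frac m{m+1}
\qquad\text{satisfy}\qquad \gamma_0(\alpha+\beta)>1 .
$$
Put $n=\tau+m+1$. Fix $\delta\in(0,1/10)$ so small that
$$
\gamma_1:=\frac{1+2\delta}{\alpha+\beta-4\delta}<\gamma_0 .
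$$
The core states are the sign patterns $\sigma\in\{+,-\}^{\mathbb Z_n}$. The actions are the pairs $(x,\pm)$ with $x\in\mathbb Z_n$. Reading time modulo $n$, define
$$
q_t^{(x,+)}=
\begin{cases}
\alpha,&t=x,\\
-\frac1{\tau+1},&t\in\{x-\tau,\dots,x-1\},\\
0,&\text{otherwise},
\end{cases}
\qquad
q_t^{(x,-)}=
\begin{cases}
-\beta,&t=x,\\
\frac1{m+1},&t\in\{x+1,\dots,x+m\},\\
0,&\text{otherwise}.
\end{cases}
$$
Each sequence sums to zero over a period, and its maximum minus its minimum is one. For $a=(x,\pm)$, let $g^a$ be the periodic sequence with
$$
g^a_x=0,\qquad g^a_{t+1}-g^a_t=q^a_{t-\tau}.
$$
Starting at time $x$, the sequence $g^{(x,+)}$ falls for $\tau$ steps and then returns to zero. The sequence $g^{(x,-)}$ stays at zero for $\tau$ steps, drops to $-\beta$, and returns to zero in $m$ steps. Hence $g^a\le0$ for every action.

Define
$$
G^\circ_t(\sigma,a)=g^a_t+\delta\,\mathbf 1\{a=(t,\sigma_t)\},
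\qquad
Q^\circ_t=G^\circ_{t+\tau+1}-G^\circ_{t+\tau},
$$
and put $\pi^\circ_t=\operatorname{softmax}(\eta G^\circ_t)$ and $V^\circ_t=\langle\pi^\circ_t,Q^\circ_t\rangle$. At state $\sigma$, the action $(t,\sigma_t)$ maximizes $G^\circ_t$ with margin at least $\delta$. Moreover,
$$
G^\circ_{t+1}=G^\circ_t+Q^\circ_{t-\tau},
\qquad |Q^\circ_t(\sigma,a)-q^a_t|\le\delta,
\qquad |G^\circ_t|\le1. \tag{15}
$$
Each action value thus varies by about one, while a state value can vary by about $\alpha+\beta$. This gain offsets the discount.

**Lemma C.2 (Exact periodic orbit).** *For all sufficiently large $\eta$, there are rewards $|b|\le3$ and a stochastic kernel $P^\circ$ on the core such that*
$$
Q^\circ_t=b+\gamma_1P^\circ V^\circ_t\qquad\text{for all }t .
$$

*Proof.* By the margin and (15), for large $\eta$,
$$
V^\circ_t(\sigma)\ge\alpha-2\delta\ \text{ if }\sigma_t=+,
\qquad
V^\circ_t(\sigma)\le-\beta+2\delta\ \text{ if }\sigma_t=-. \tag{16}
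$$
Regard $V^\circ(\sigma)$ as a vector in $\mathbb R^n$, and let $\mathcal C=[-\beta+2\delta,\alpha-2\delta]^n$. Given $y\in\mathbb R^n$, choose $\sigma$ to match its signs. Then (16) gives $y\cdot V^\circ(\sigma)\ge\max_{v\in\mathcal C}y\cdot v$. By separation, $\mathcal C$ lies in the convex hull of the vectors $V^\circ(\sigma)$.

For fixed $(\sigma,a)$, the entries of $Q^\circ(\sigma,a)$ span an interval of length at most $1+2\delta$. This is $\gamma_1$ times the side length of $\mathcal C$. Hence $(Q^\circ(\sigma,a)-b\mathbf 1)/\gamma_1\in\mathcal C$ for some scalar $b$, and necessarily $|b|\le3$. Express this point as a convex combination of the $V^\circ(\sigma')$. Its coefficients define $P^\circ(\cdot\mid\sigma,a)$. ∎

### C.3 Starter states

Put $\theta=\gamma_0-\gamma_1>0$.

**Lemma C.3 (Prescribed initial inputs).** *For all sufficiently large $\eta$, there is a system on a set $\mathcal Y$ of $\tau+3$ states, with $2n$ actions and rewards bounded independently of $\eta$, that has the following property under (14).*

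*Let $c_t$ be the average of $V_t$ over $\mathcal Y$. For every $(u_0,\dots,u_\tau)\in[-9,9]^{\tau+1}$, there is a distribution $w$ on $\mathcal Y$, depending continuously on these numbers, such that*
$$
\theta\Big(\sum_yw(y)V_t(y)-c_t\Big)
$$
*equals $u_t$ for $t\le\tau$ and has absolute value at most $o(1)\,2^{-t}$ for $t>\tau$. The $o(1)$ term is uniform in $t$ and in the inputs.*

*Proof.* **Step 1: the states.** The functions $\mu\mapsto(1+e^{t\mu})^{-1}$, for $t=1,\dots,\tau+1$, have different decay rates and are linearly independent on $(0,\infty)$. Choose $\mu_1,\dots,\mu_{\tau+1}>0$ so that the matrix $\big((1+e^{t\mu_k})^{-1}\big)_{t,k}$ is invertible.

Let $W>0$ be a constant to be fixed below. Each state has $n$ copies of each of two actions, with the following action values.

- At $y_{-1}$, both values are $0$.
- At $y_0$, the values are $0$ and $-2W$.
- At $y_k$, for $1\le k\le\tau+1$, they are $\gamma_0V(y_0)$ and $-\gamma_0W-\mu_k/\eta$.

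**Step 2: their values.** Directly from (14),
$$
V_t(y_0)=-\frac{2W}{1+e^{2W\eta t}} .
$$
The initial action gap at $y_k$ is therefore $\mu_k/\eta$. The first $\tau+1$ updates all use this gap, so the logit difference is $t\mu_k$ for $t\le\tau+1$. As $\eta\to\infty$,
$$
V_0(y_k)\to-\gamma_0W,
\qquad
V_t(y_k)\to-\frac{\gamma_0W}{1+e^{t\mu_k}}\quad(1\le t\le\tau+1).
$$
For large $\eta$, every later update increases the logit difference by at least $\eta\gamma_0W/2$. It follows that
$$
\sup_{t\ge\tau+2}2^t\max_{y\in\mathcal Y}|V_t(y)|\to0. \tag{17}
$$

**Step 3: the mixture.** Consider the $\tau+3$ vectors $W^{-1}(V_t(y))_{t=0}^{\tau+1}\in\mathbb R^{\tau+2}$. Their limits do not depend on $W$. The limits for $y_{-1}$ and $y_0$ are $0$ and $(-1,0,\dots,0)$. By the choice of the $\mu_k$, all $\tau+3$ limits are affinely independent.

Hence there is $\rho>0$, independent of $W$, such that for large $\eta$ the simplex with vertices $(V_t(y))_{t=0}^{\tau+1}$ contains the sup-norm ball of radius $\rho W$ about its centroid. Fix $W=9/(\theta\rho)$. Let $w$ be the barycentric coordinates of
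$$
(c_0,\dots,c_{\tau+1})+\theta^{-1}(u_0,\dots,u_\tau,0).
$$
The claim follows from this definition for $t\le\tau+1$, and from (17) afterwards. ∎

### C.4 Proof of Theorem 3

**Step 1: connect the two parts.** Give each core pair $(\sigma,a)$ the reward $b(\sigma,a)$, the weights $\gamma_1P^\circ(\cdot\mid\sigma,a)$ on the core, and weights $\theta w_{\sigma,a}$ on $\mathcal Y$. The total weight is $\gamma_0$. The starter states evolve independently of the core.

The common input $\theta c_t$ adds $\theta c_t/(1-\gamma_1)$ to every core value at time $t$. It affects neither policies nor advantages, so we subtract it. The core values then satisfy
$$
Q_t=b+u_t+\gamma_1P^\circ\langle\pi_t,Q_t\rangle. \tag{18}
$$
By Lemma C.3, we may prescribe the arrays $u_0,\dots,u_\tau$ with entries in $[-9,9]$. The later inputs depend continuously on this choice and satisfy $\|u_t\|_\infty\le o(1)2^{-t}$.

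**Step 2: candidate trajectories.** Let $\mathcal K$ be the set of sequences $E=(E_t)_{t\ge2\tau+1}$ of core arrays with $\|E_t\|_\infty\le2^{-t}\delta/4$. It is compact and convex in the supremum norm. For $E\in\mathcal K$, define
$$
G_t=
\begin{cases}
\frac{t}{\tau+1}\,G^\circ_{\tau+1},&0\le t\le\tau,\\
G^\circ_t,&\tau+1\le t\le2\tau,\\
G^\circ_t+E_t,&t\ge2\tau+1,
\end{cases}
\qquad \pi_t=\operatorname{softmax}(\eta G_t).
$$
For $0\le t\le\tau$, put $D_t=G_{t+\tau+1}-G_{t+\tau}$ and prescribe
$$
u_t=D_t-b-\gamma_1P^\circ\langle\pi_t,D_t\rangle .
$$
Since $|D_t|\le3$, these inputs are admissible. They determine the distributions $w_{\sigma,a}$, and hence the system.

Let $Q_t[E]$ solve (18) for these inputs and policies. It is continuous in $E$. By uniqueness, $Q_t[E]=D_t$ for $t\le\tau$.

**Step 3: later errors are small.** For $t>\tau$, the action $(t,\sigma_t)$ leads by at least $\delta/2$ along the segment from $G^\circ_t$ to $G_t$. Differentiating the softmax along this segment gives
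$$
\max_\sigma\|\pi_t(\cdot\mid\sigma)-\pi^\circ_t(\cdot\mid\sigma)\|_1
\le8n\,\eta e^{-\eta\delta/2}\,\|G_t-G^\circ_t\|_\infty .
$$
Subtract the equation of Lemma C.2 from (18). Since $|Q^\circ_t|\le2$,
$$
\|Q_t[E]-Q^\circ_t\|_\infty
\le\frac{\|u_t\|_\infty+2\max_\sigma\|\pi_t(\cdot\mid\sigma)-\pi^\circ_t(\cdot\mid\sigma)\|_1}{1-\gamma_1}
\le o(1)\,2^{-t}. \tag{19}
$$
This bound is uniform over $E\in\mathcal K$ and $t>\tau$.

**Step 4: a consistent trajectory.** Define
$$
\Phi(E)_t=-\sum_{j\ge t-\tau}\big(Q_j[E]-Q^\circ_j\big),\qquad t\ge2\tau+1 .
$$
By (19), the series converges uniformly, and $\Phi$ is a continuous map from $\mathcal K$ to itself for large $\eta$. Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. Let $E$ be a fixed point of $\Phi$.

We check (14). We have $G_0=0$. For $t\le2\tau$, the construction gives
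$$
G_{t+1}-G_t=D_{\max\{t-\tau,0\}}=Q_{\max\{t-\tau,0\}}[E].
$$
For $t\ge2\tau+1$, (15) and the fixed-point equation give
$$
G_{t+1}-G_t=Q^\circ_{t-\tau}+E_{t+1}-E_t=Q_{t-\tau}[E].
$$
The candidate policies are therefore the actual NPG iterates on the system determined by $E$.

**Step 5: the gap persists.** The core policies approach the nonconstant periodic sequence $\pi^\circ_t$, and the starter policies converge. Let $\sigma$ be the all-minus state. An optimality gap is at least the advantage of any action. For $t>\tau$ and large $\eta$, (15), (16), and (19) bound the gap at $\sigma$ below by
$$
Q_t(\sigma,(t,+))-V_t(\sigma)\ge\alpha+\beta-3\delta-o(1)\ge1 .
$$
Lemma C.1 converts the system into an MDP with gap at least $c=\kappa$, for every stepsize above a constant $C$.

This MDP has $2^n+\tau+5$ states and $2n$ actions. For $\tau=1$ and $\gamma_0=0.9$, take $m=2$. Then $\gamma_0(\alpha+\beta)=1.05$ and $n=4$, giving 22 states and 8 actions. ∎

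## D Rates and Complexity Consequences

*Proof of Corollary 2.* Both stepsize rules satisfy $\lambda_t\le1/20$ whenever $\eta_t>0$. For the second rule, Markov's inequality shows that at least $T/2$ updates have $\tau_t\le2\bar\tau$. Substitute the resulting stepsize sums into (4). ∎

*Proof of Corollary 4.* Theorem 1 and Corollary 2 give the positive statements. For the converse, let $C,c$ be the constants of Theorem 3 for delay one and $\gamma_0=0.9$. Put $C_0=2C$ and $\varepsilon_0=\min\{c/2,1/2\}$.

Suppose $\eta\ge C_0/\tau$. Use a double-buffered pipeline with $K=\lceil\tau/2\rceil$, whose delays are at most $\tau$. The policies at epoch boundaries follow NPG with constant delay one and stepsize $K\eta\ge C$. By Theorem 3, some MDP has gap at least $c$ at infinitely many iterations. Thus $T_\varepsilon(\eta)=\infty$.

Suppose instead that $\eta<C_0/\tau$. Take a single state with $A$ actions, one of reward $2\varepsilon$ and the others of reward zero. The action-value gap is $2\varepsilon(1-\gamma)$ under every policy, so delays have no effect. The optimality gap exceeds $\varepsilon$ as long as $e^{2\varepsilon(1-\gamma)\eta t}<A-1$. Hence
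$$
T_\varepsilon(\eta)\ge\frac{\log(A-1)}{2\varepsilon(1-\gamma)\eta}
\ge\frac{\tau\log(A-1)}{2C_0(1-\gamma)\varepsilon}. \qquad∎
$$

## E The Discount Threshold

*Proof of Proposition 5.* If $\gamma>1/2$, choose $\tau$ with $(\tau+1)/(2\tau+1)<\gamma$ and apply Theorem 3 with $\gamma_0=\gamma$.

Now let $\gamma\le1/2$. Put $e^\pi=V^\star-V^\pi\ge0$ and $\Delta(s,a)=V^\star(s)-Q^\star(s,a)\ge0$. Then
$$
e^\pi=\langle\pi,\Delta+\gamma Pe^\pi\rangle. \tag{20}
$$
Suppose, for a contradiction, that $M:=\limsup_t\|e^{\pi_t}\|_\infty>0$.

**Step 1: pass to a limit.** Let $\nu_t$ be the empirical distribution of the snapshots $(\pi_{j-\tau_j})_{j<t}$. The policy space is compact. Along a subsequence, therefore, $\pi_t\to\pi$ with $\|e^\pi\|_\infty=M$, and $\nu_t\to\nu$ weakly.

Since $j-\tau_j\to\infty$, we have $\|e^{\pi'}\|_\infty\le M$ for $\nu$-almost every $\pi'$. Define $\bar e=\int e^{\pi'}\,d\nu(\pi')$, so that $0\le\bar e\le M$.

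**Step 2: bound the limiting error.** The logits of $\pi_t$ are $\eta t\int Q^{\pi'}d\nu_t$. Thus $\pi(\cdot\mid s)$ is supported on the maximizers of $(Q^\star-\gamma P\bar e)(s,\cdot)$. For any such action $a$ and any optimal action $a^\star$,
$$
\Delta(s,a)\le\gamma(P\bar e)(s,a^\star)-\gamma(P\bar e)(s,a).
$$
Substituting into (20),
$$
e^\pi(s)\le\gamma(P\bar e)(s,a^\star)+\gamma\big[P^\pi(e^\pi-\bar e)\big](s)\le2\gamma M. \tag{21}
$$
For $\gamma<1/2$, this contradicts $\|e^\pi\|_\infty=M$.

**Step 3: the endpoint.** Let $\gamma=1/2$. At any state $s$ with $e^\pi(s)=M$, equality holds throughout (21). Hence $(P\bar e)(s,a^\star)=M$ for every optimal action $a^\star$. Also, some state $s'$ has $e^\pi(s')=M$ and $\bar e(s')=0$.

The first conclusion applies at $s'$ as well. For $\nu$-almost every $\pi'$, it gives $(Pe^{\pi'})(s',a^\star)=M$ for all optimal actions at $s'$. Every other action has $\Delta(s',a)>0$. Equation (20) then gives $e^{\pi'}(s')>0$ almost everywhere, contradicting $\bar e(s')=0$. ∎
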